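\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\itr}{\mathrm{int}}
\newcommand{\pool}{\mathrm{pool}}

\title{Minimax estimation of causal dose-response functions\\ under federated data fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observational sources cannot pool their records, a causal dose-response function has to be estimated from the summaries they send. We determine the minimax rate for this problem up to subpolynomial factors. There are $k$ sources, each with $n$ records, its own unknown distribution of covariates and doses, and a budget of $B$ bits that is large enough to hold a fitted curve. With one round of communication, no method improves on the better of two elementary ones: averaging locally adjusted curves, or spending the budget on individual records. As a consequence, once the sources are too small to remove confounding on their own, the rate of a randomized trial requires messages essentially as long as the data. Interaction breaks this barrier. We give a protocol with logarithmically many rounds that can be polynomially more accurate, and we prove that no number of rounds does better.
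\end{abstract}

\section{Introduction}

A causal dose-response function (CDRF) gives the mean outcome that a population would have at each level of a continuous exposure. With observational data, estimating it means adjusting for covariates at every dose. A single hospital or study rarely has enough records to do this well.

For a single dataset, doubly robust and higher-order estimators were developed by \citet{kennedy} and \citet{bonvini}, and \citet{kim} give minimax guarantees for a two-stage kernel method. \citet{lim} brought the data fusion framework of \citet{li} to this problem. They derived an orthogonal loss and gave conditions under which partially aligned sources lower the worst-case risk. \citet{cheng} study the transport of a CDRF to a new population. These analyses have access to all records in one place. \citet{lim} leave open the federated case, in which sources release only summaries.

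Federated causal inference has so far concentrated on constructing estimators, often with a single round of communication \citep{xiong,han,khellaf}; see \citet{guo} for a survey. Lower bounds under communication constraints are known for parametric models \citep{zhang,braverman} and for nonparametric regression without confounding \citep{zhu,szabo}. In the latter problem, one message of the size of a fitted curve already gives the pooled rate. It is also well known that averaging local estimates fails when there are too many sites and that further rounds can repair it \citep{jordan}. That failure does not rule out a better one-round summary. Limits on all one-round protocols have been proved for other problems, including stochastic optimization \citep{saleh}, sparse mean estimation \citep{acharya}, and density estimation with variables split between two parties \citep{liu}. To our knowledge, the communication needed to remove confounding has not been determined.

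Our first contribution settles the case of one round.
\begin{enumerate}
\item We find the minimax rate over all one-round protocols. Beyond the accuracy that averaging can reach, a summary of $B$ bits is worth no more than about $B$ records.
\end{enumerate}
The obstruction is that a source does not know how its records should be weighted until it has heard from the others.
\begin{enumerate}[resume]
\item We construct an interactive protocol that estimates and removes the bias of averaging. It needs no smoothness of the propensity scores and no similarity between them beyond overlap.
\item We prove a matching lower bound over all interactive protocols, with any number of rounds.
\end{enumerate}
The results include a scalar mean transported to a target population as a special case.

We use several existing ideas. Our local estimates are matching estimators \citep{abadie} with polynomial bias correction \citep{holzmann}. The interactive protocol uses the von Neumann--Ulam random walk for linear systems \citep{forsythe}. The lower bound perturbs the design and the regression together, as in \citet{robins}, and matches moments in the manner of \citet{wu}. Lemma~\ref{lem:two} is a version of the symmetric data processing inequality of \citet{hadar}, and Lemma~\ref{lem:erase} is a hypercontractive inequality for the erasure channel \citep[cf.][]{nair}. We prove the versions that we need.

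\section{Federated Data Fusion Framework and Estimation Algorithms}

\subsection{Statistical Setting and Parameter of Interest}

A record is a pair $(Z,Y)$. Its \emph{location} $Z=(X,A)$ consists of covariates $X\in[0,1]^r$, $r\ge1$, and a dose $A\in[0,1]^d$. Its outcome is $Y\in[-1,1]$. There are $k$ independent sources, and source $j$ holds $n$ i.i.d.\ records. Write $N=kn$, $D=r+d$ and $\Lambda=\log N$. The target covariate distribution $Q_X$ is public. This idealizes a large source that is aligned with the target in its covariates.

\begin{condition}[Data Fusion Conditions]\label{cond}
For fixed $c_1>1$ and $\beta,s>0$:
\begin{enumerate}[label=(\alph*)]
\item (Aligned outcomes) $\E[Y\mid Z]=m_0(Z)$ in every source.
\item (Overlap) In source $j$, $Z$ has an unknown density $p_j$, called its \emph{design}, with $c_1^{-1}\le p_j\le c_1$. The density of $Q_X$ is at most $c_1$.
\item (Smoothness) As a function of any one coordinate, with the others fixed, $m_0$ lies in the unit H\"older ball of order $\beta$ (covariates) or $s$ (doses).
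\end{enumerate}
\end{condition}

Under consistency and no unmeasured confounding, the target CDRF is
\[
\theta_0(a)=\int m_0(x,a)\,Q_X(dx).
\]
The risk of an estimator is $\E\|\widehat\theta-\theta_0\|^2_{L^2(\mu)}$, where $\mu$ is uniform on $[0,1]^d$. We put $\nu=Q_X\times\mu$. The case $d=0$, in which $\theta_0$ is a number, is allowed.

In a \emph{protocol}, sources post bits that everyone can read. All parties share a random seed that is independent of the data. The seed and the earlier bits determine who posts next and when to stop. A posted bit may also depend on the records of the source that posts it. Each source posts at most $B\ge1$ bits, and $\widehat\theta$ is a function of the seed and the transcript $\Pi$. A protocol is \emph{one-shot} if each source posts a $B$-bit string that depends only on the seed and its own records. Let $\mathcal M_\one$ and $\mathcal M_\itr$ be the minimax risks under Condition~\ref{cond} over one-shot protocols and over all protocols, respectively.

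The rates involve three exponents:
\[
\frac1\rho=1+\frac d{2s},\qquad \frac1\gamma=\frac r{2\beta}+\frac d{2s},\qquad \frac1\zeta=\frac1\rho+\frac1\gamma .
\]
Here $N^{-\rho}$ is the rate of a randomized trial of size $N$ in the target population, and $K^{-\gamma}$ is the squared bias left by adjusting within $K$ strata.

Constants $c,C$ depend only on $(r,d,\beta,s,c_1)$, and $N$ is assumed larger than such a constant. We write $x\lesssim y$ for $x\le\Lambda^Cy$.

\subsection{Local Interpolation}

For $K\ge1$, the \emph{level-$K$ partition} cuts each covariate axis into $\lceil K^{\gamma/(2\beta)}\rceil$ equal intervals and each dose axis into $\lceil K^{\gamma/(2s)}\rceil$. It has between $K$ and $2^DK$ boxes. Any translate of one of them is a \emph{level-$K$ box}.

Let $q=\lceil\beta\vee s\rceil$, and let $\mathcal V$ be the polynomials of degree at most $q$ in each coordinate. Put $G=(q+1)^D$ and $\varepsilon=1/\Lambda$. The \emph{pockets} $U_1,\dots,U_G$ of the unit cube are the sets
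\[
(1-\varepsilon)e+[0,\varepsilon]^D,\qquad e\in\{0,1/q,\dots,1\}^D .
\]
The pockets of any other box are defined by rescaling. Every vertex of a box lies in one of its pockets.

\begin{lemma}[Interpolation from Pockets]\label{lem:interp}
Let $F\subset[0,1]^D$ be a level-$K$ box, and let $\mathbf z=(z_1,\dots,z_G)$ contain one point from each pocket. There are unique $\ell_v(\cdot;\mathbf z)\in\mathcal V$ such that $\sum_v\ell_v(z;\mathbf z)f(z_v)=f(z)$ for all $f\in\mathcal V$. For $z\in F$,
\[
\sum_v|\ell_v(z;\mathbf z)|\le C,\qquad \Big|m_0(z)-\sum_v\ell_v(z;\mathbf z)m_0(z_v)\Big|\le CK^{-\gamma/2}.
\]
If $z$ lies in a pocket, then also $\sum_v|\ell_v(z;\mathbf z)-\mathbf 1(z\in U_v)|\le C\varepsilon$.
\end{lemma}

A \emph{fit} on a box takes one record $(Z_v,Y_v)$ from each pocket and returns $\widehat m(z)=\sum_v\ell_v(z;\mathbf Z)Y_v$. We call $\mathbf Z=(Z_1,\dots,Z_G)$ its \emph{nodes}. The \emph{coarse boxes} are those of the partition of level
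\[
K_0=n\Lambda^{-C_0},\qquad C_0=D+3+2(\beta\vee s)/\gamma .
\]
A source makes a \emph{new fit} on a coarse box by taking, in each pocket, the next unused record from the first half of its sample.

\subsection{Estimation Algorithms}

Let $\phi:[0,1]^d\to\mathbb R^J$ be an orthonormal basis for the piecewise polynomials of coordinate degree $q$ on a regular grid. Then $\|\phi(a)\|^2\le CJ$. Each algorithm estimates $\vartheta=\int\phi\,m_0\,d\nu$ and returns $\widehat\vartheta^\top\phi$, truncated to $[-1,1]$. It returns zero if a required record or report is unavailable or a budget would be exceeded. Appendix~\ref{app:prelim} shows that a record can be posted in $C\Lambda$ bits.

Algorithm~\ref{alg:meta} averages curves that were adjusted within each source. It uses a number of records of nearly the pooled order, but its bias is that of a single source. Algorithm~\ref{alg:records} matches across sources on a random part of the space. It has the bias of the pooled sample, but uses only about $kB$ records.

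\begin{algorithm}[ht]
\caption{Averaging of locally adjusted curves (one-shot)}\label{alg:meta}
\begin{enumerate}
\item Source $j$ makes a new fit on every coarse box, obtaining a function $\widehat m_j$. It posts $\int\phi\,\widehat m_j\,d\nu$. (If $K_0<1$, it posts zero.)
\item Let $\widehat\vartheta_1$ be the average of the posted vectors.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Matching on sampled boxes (one-shot)}\label{alg:records}
\begin{enumerate}
\item The seed selects each box of the partition of level $K_1=N\Lambda^{-D-3}$ independently, with probability $\alpha=\min\{1,B/(n\Lambda^2)\}$. Each source posts its records in the selected boxes.
\item On each selected box $F$, form the fit $\widehat m_F$ from the first pooled record in each pocket. Let $\widehat\vartheta_2=\alpha^{-1}\sum_{F\text{ selected}}\int_F\phi\,\widehat m_F\,d\nu$.
\end{enumerate}
\end{algorithm}

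The third algorithm estimates the bias of $\widehat\vartheta_1$. A few posted locations tell the sources how to weight all their records in a small box. These weights are unbiased but noisy, so we apply them to residuals from local fits, whose means are small. Each local fit brings in a new bias that depends on the source. We estimate that bias in the same way and continue. Overlap makes this recursion converge geometrically.

To form a \emph{contrast} $\xi$, a source takes an unused record $(Z,Y)$ from the second half of its sample. It makes a new fit $\widehat m$, with nodes $\mathbf Z$, on the coarse box containing $Z$, and sets
\[
Z_\xi=Z,\qquad \iota_\xi=\sum_v\ell_v(Z;\mathbf Z)\,\delta_{Z_v},\qquad \Delta_\xi=Y-\widehat m(Z).
\]
In a \emph{stream}, the seed gives each source independent Poisson arrival times of rate $\kappa$ on $[0,1]$, and the source attaches a new contrast to each arrival. The sources prepare $M=\lceil\Lambda^{D+4}\rceil$ pairs of streams, with $\kappa=K_0/(4M)$.

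Fix a level $K\ge n$, and put $t_0=k\kappa\varepsilon^D/(2^Dc_1K)$. A \emph{query} at a point $z$ has three steps.
\begin{enumerate}[label=(\roman*)]
\item Choose, by a fixed rule, a level-$K$ box $F$ with vertex $z$ inside the coarse box of $z$. If $z$ lies in a coarse pocket, choose $F$ inside that pocket. The value of $C_0$ makes this possible. Take the first pair of streams that has not been used on a box meeting $F$.
\item For each pocket $V_v$ of $F$, the sources post the arrival index, location and nodes of every contrast in the first stream that is located in $V_v$ and arrives before time $\Lambda^2/t_0$. Let $\xi_v$ be the earliest, let $W_v$ be its arrival time, and put $\mathbf z=(Z_{\xi_1},\dots,Z_{\xi_G})$.
\item Let $\mathbf z[v,z']$ denote $\mathbf z$ with its $v$th entry replaced by $z'$. Define
\[
\widehat\Pk_z=\sum_v\ell_v(z;\mathbf z)\,\iota_{\xi_v},\qquad
H_z=\sum_vW_v\sum_{\xi:\,Z_\xi\in V_v}\ell_v\big(z;\mathbf z[v,Z_\xi]\big)\,\Delta_\xi ,
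\]
where the inner sum runs over the second stream.
\end{enumerate}
The signed measure $\widehat\Pk_z$ is public. The number $H_z$ is never posted, but each of its terms is known to one source.

For a signed measure $\chi$, write $\chi f=\int f\,d\chi$ and let $\|\chi\|$ be the total mass of $|\chi|$. To \emph{draw} $(w,z)$ from a finitely supported $\chi$ is to sample $z$ from $|\chi|/\|\chi\|$ and set $w=\|\chi\|\operatorname{sign}\chi(\{z\})$. Then $\E[wf(z)]=\chi f$.

\begin{algorithm}[ht]
\caption{Interactive bias correction}\label{alg:walk}
Let $S=\lceil kB/\Lambda^5\rceil$ and $T=\lceil4c_1^2\Lambda\rceil+1$.
\begin{enumerate}
\item Compute $\widehat\vartheta_1$ by Algorithm~\ref{alg:meta}.
\item Run $S$ copies of the following in parallel.
\begin{enumerate}
\item The seed draws $z^*=(x^*,a^*)\sim\nu$ and a uniformly random source. That source posts the nodes $\mathbf Z$ of a new fit on the coarse box of $z^*$.
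\item Put $\chi=\delta_{z^*}-\sum_v\ell_v(z^*;\mathbf Z)\delta_{Z_v}$ and draw $(w_0,z_0)$ from $\chi$.
\item For $t=0,\dots,T-1$, query $z_t$ and draw $(w_{t+1},z_{t+1})$ from $w_t\widehat\Pk_{z_t}$.
\item Define $\Gamma=\sum_{t<T}w_tH_{z_t}$.
\end{enumerate}
\item Each source posts the sum of its own terms in $S^{-1}\sum_{i\le S}\phi(a_i^*)\Gamma_i$. Let $\widehat\vartheta_3$ be $\widehat\vartheta_1$ plus the total of these vectors.
\end{enumerate}
\end{algorithm}

\section{Risk Guarantees and Worst-Case Gains from Interaction}

\subsection{Overview}

We show that the minimax rates are
\begin{equation}\label{eq:rates}
\begin{aligned}
R_\one&=R_\pool+\min\big\{n^{-\gamma},\,(kB)^{-\rho}\big\},\\
R_\itr&=R_\pool+\min\big\{n^{-\gamma},\,(kBN)^{-\zeta}\big\},
\end{aligned}
\qquad\text{where}\quad R_\pool=N^{-\rho}+N^{-\gamma}.
\end{equation}
The term $R_\pool$ is the benchmark for pooled records. Our contribution concerns the two minima, which are the price of federation. This price is due to the unknown designs. If source $j$ knew $p_j$, it could post its inverse-weighted average of $\phi(A)Y$, and one round with $B\approx N^{1-\rho}$ would give the rate $N^{-\rho}$ for every $k$.

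\subsection{Risk Bounds}

When $d=0$, we take $J=1$ and read $J^{-2s/d}$ as zero.

\begin{theorem}[Risk Bounds for Algorithms~\ref{alg:meta}--\ref{alg:walk}]\label{thm:upper}
There is a constant $C_*$ such that the following bounds hold under Condition~\ref{cond} whenever $J\le N$ and $B\ge J\Lambda^{C_*}$.
\begin{enumerate}[label=(\alph*)]
\item Algorithm~\ref{alg:meta} has risk $\lesssim J^{-2s/d}+J/N+n^{-\gamma}$.
\item Algorithm~\ref{alg:records} has risk $\lesssim J^{-2s/d}+J/N+N^{-\gamma}+J/(kB)$.
\item If $n\vee kB\le K\le N\Lambda^{-C_*}$, then Algorithm~\ref{alg:walk} uses $O(\log N)$ rounds and has risk
\[
\lesssim J^{-2s/d}+K^{-\gamma}+\frac J{kB}\Big(n^{-\gamma}+\frac KN\Big).
\]
\end{enumerate}
\end{theorem}

Part (c) shows where the gain comes from. The budget pays for about $kB$ queries. Each query brings in the outcomes of about $N/K$ records, whereas each box in Algorithm~\ref{alg:records} brings in about one.

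\subsection{Minimax Optimality}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
For all $k$, $n$ and $B$,
\[
\mathcal M_\one\ge e^{-C\sqrt{\log N}}R_\one,\qquad \mathcal M_\itr\ge e^{-C\sqrt{\log N}}R_\itr .
\]
These bounds hold even when all sources have the same design. The bounds given by the terms
\[
\min\{n^{-\gamma},(kB)^{-\rho}\}\quad\text{and}\quad\min\{n^{-\gamma},(kB)^{-\rho},(kBN)^{-\zeta}\},
\]
respectively, remain valid if the estimator is told that design and all $N$ locations after communication has ended.
\end{theorem}

In the proof, the design and the regression oscillate together over $K\gg n$ boxes. From the viewpoint of one source, the signal in each of its outcomes is multiplied by a sign that it cannot guess. Adding outcomes therefore cancels the signal, and each posted bit conveys about one record's worth of information. With interaction, the transcript can reveal about $kB$ of the signs. A source has records in only a fraction $n/K$ of the boxes, so it learns about $kBn/K$ signs that it can use. Summing over sources gives the effective sample size $kBN/K$, which is what Algorithm~\ref{alg:walk} achieves.

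\begin{theorem}[Minimax Rates under Federated Data Fusion]\label{thm:main}
Let $(\mathcal M,R)$ be $(\mathcal M_\one,R_\one)$ or $(\mathcal M_\itr,R_\itr)$. There is a constant $C$ such that, if $B\ge\lceil R^{-d/(2s)}\rceil\Lambda^C$, then
\[
e^{-C\sqrt{\log N}}\,R\ \le\ \mathcal M\ \le\ (\log N)^C\,R .
\]
The interactive rate is attained in $O(\log N)$ rounds.
\end{theorem}

The assumption on $B$ says that a source can post one curve at the accuracy being sought. It holds whenever $B\ge\lceil N^{1-\rho}\rceil\Lambda^C$. For a scalar mean it asks only for $B\ge\Lambda^C$.

Suppose that $\gamma>\rho$, so that pooled records give the rate of a randomized trial. Averaging attains this rate when $n\ge N^{\rho/\gamma}$. The next result describes what is needed for smaller sources.

\begin{corollary}[Communication Needed for the Randomized-Trial Rate]\label{cor}
Let $\gamma>\rho$, fix $h>0$, and let $N\to\infty$ with $n\le N^{\rho/\gamma-h}$. Protocols with worst-case risk $N^{-\rho+o(1)}$ must satisfy $kB\ge N^{\rho/\gamma-o(1)}$. If they are one-shot, they must satisfy
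\[
kB\ge N^{1-o(1)} .
\]
Conversely, an interactive protocol has this risk with $B=\lceil N^{1-\rho}\Lambda^C+N^{\rho/\gamma}/k\rceil$.
\end{corollary}

Thus the one-shot requirement jumps from the length of a curve to the length of the data as soon as averaging fails. Interaction saves a polynomial factor in communication when $N^{1-\rho+h}\le n\le N^{\rho/\gamma-h}$. This range is nonempty for small $h$ however smooth $m_0$ is, because $\rho/\gamma-(1-\rho)=\rho r/(2\beta)>0$. Table~\ref{tab} gives an example in which all four rates differ.

\begin{table}[ht]\centering
\caption{Rates for one dose, three covariates, $\beta=s=2$, $k=n=N^{1/2}$ and $B\approx N^{1/5}$.}\label{tab}
\begin{tabular}{cccc}\toprule
Averaging (bound) & Best one-shot & Best interactive & Pooled records\\\midrule
$N^{-1/2}$ & $N^{-14/25}$ & $N^{-34/45}$ & $N^{-4/5}$\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

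Once its nuisance functions are given, an orthogonal loss is a sum over records and is easy to distribute. Our results show that the real cost of federation lies in removing confounding. When sources are large, they can do this separately. When they are small, no choice of one-round summary replaces either sharing records or communicating repeatedly.

Several limitations should be noted. The upper and lower bounds differ by a factor $e^{O(\sqrt{\log N})}$. For budgets too small to hold a curve, Theorem~\ref{thm:lower} still applies, but we do not claim that it is sharp, because compressing the curve has a cost of its own \citep{zhu,szabo}. We count the bits that a source posts and not those that it reads. A bit budget is also not a privacy guarantee: Algorithm~\ref{alg:records} releases records, and Algorithm~\ref{alg:walk} releases locations. Finally, the algorithms use the smoothness and overlap constants and are designed to establish rates. We have not evaluated them numerically.

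Natural next steps are to replace the bit budget by differential privacy and to determine how the rates change when the designs are smooth.

\appendix
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Interpolation and Encoding (Proof of Lemma~\ref{lem:interp})}\label{app:prelim}

\begin{proof}
Rescale $F$ to the unit cube. The interpolation matrix of $\mathcal V$ on the grid $\{0,1/q,\dots,1\}^D$ is invertible, and moving the nodes within their pockets changes it by $O(\varepsilon)$. Hence the $\ell_v$ exist, are unique, and differ from the Lagrange polynomials of the grid by $O(\varepsilon)$. This gives the first and last bounds.

Let $\mathcal I_i$ denote interpolation on the grid in coordinate $i$. These operators are bounded in the supremum norm, and
\[
m_0-\mathcal I_1\cdots\mathcal I_Dm_0=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(m_0-\mathcal I_im_0).
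\]
By Taylor's theorem and the choice of side lengths, each summand is $O(K^{-\gamma/2})$ on $F$. So $m_0$ is within $CK^{-\gamma/2}$ of a member of $\mathcal V$. The weights reproduce that member exactly, which gives the remaining bound.
\end{proof}

The same argument applied to $\theta_0$ gives $\|\theta_0-\vartheta^\top\phi\|_{L^2(\mu)}^2\le CJ^{-2s/d}$. It therefore suffices to bound $\E\|\widehat\vartheta-\vartheta\|^2$. Bessel's inequality gives, for every bounded $f$,
\begin{equation}\label{eq:bessel}
\Big\|\int\phi\,f\,d\nu\Big\|\le\|f\|_\infty .
\end{equation}

\paragraph{Encoding.} At the outset, each source rounds its outcomes to $\pm1$ at random, preserving their means. It also replaces each location by a uniform point in the same cell of a regular grid of side $N^{-C}$. The offset within the cell is read from the seed, using the index of the record. A modified record is then specified exactly by its index, its cell and one sign, which takes $C\Lambda$ bits.

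The modified designs satisfy Condition~\ref{cond}(b), and the modified regressions are within $N^{-3}$ of $m_0$. Hence the modified data are within total variation $N^{-2}$ of data that satisfy Condition~\ref{cond} with the same $m_0$. We analyze the latter. Posted $J$-vectors have entries of size at most $N^C$ and are rounded using $CJ\Lambda$ bits. These steps add $O(1/N)$ to the risk.

\paragraph{Unlimited supplies.} Until a pocket is exhausted, successive records taken from it are independent draws from the source's law conditioned on that pocket. Different pockets give independent draws. We can therefore couple each algorithm to an \emph{ideal} version with unlimited records, bits and streams, in which first streams run for all time and there is no deadline. We will show that the two versions agree with high probability, by which we mean probability $1-O(1/N)$. Since the loss is at most $4$, it then suffices to analyze the ideal version.

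\subsection{Risk of the One-Shot Algorithms (Proof of Theorem~\ref{thm:upper}(a,b))}

\begin{proof}
(a) The bound is trivial if $K_0<1$. Otherwise, each coarse pocket expects at least $c\Lambda^3$ first-half records from each source. By Chernoff's bound, with high probability all pockets receive at least $3\Lambda^2$ from every source.

Put $\bar m=k^{-1}\sum_j\E\widehat m_j$. The vectors $\int_F\phi\,\widehat m_j\,d\nu$ are independent over sources $j$ and coarse boxes $F$, and have norm at most $C\sqrt J/K_0$. Thus
\begin{equation}\label{eq:meta}
\E\Big\|\widehat\vartheta_1-\int\phi\,\bar m\,d\nu\Big\|^2\le\frac{CJ}{kK_0}\lesssim\frac JN .
\end{equation}
Lemma~\ref{lem:interp} gives $\|\bar m-m_0\|_\infty^2\le CK_0^{-\gamma}\lesssim n^{-\gamma}$. Now apply \eqref{eq:bessel}.

(b) With high probability, every pocket of the level-$K_1$ partition contains a pooled record. Condition on locations with this property, and define $\widehat m_F$ for all boxes, selected or not. The vectors $\alpha^{-1}\mathbf 1(F\text{ selected})\int_F\phi\,\widehat m_F\,d\nu$ are independent and have second moments at most $CJ/(\alpha K_1^2)$. By Lemma~\ref{lem:interp} and \eqref{eq:bessel}, the mean of their sum is within $CK_1^{-\gamma/2}$ of $\vartheta$. The mean squared error is therefore at most
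\[
CK_1^{-\gamma}+\frac{CJ}{\alpha K_1}\lesssim N^{-\gamma}+\frac JN+\frac J{kB}.
\]
It remains to check the budget. If $\alpha=1$, then $n\le B/\Lambda^2$. Otherwise $\alpha K_1$ and $\alpha n$ both exceed $\Lambda^2$ when $C_*$ is large. With high probability the selected boxes then have total volume at most $2\alpha$, and each source has at most $4c_1\alpha n$ records in them. In both cases a source posts $O(B/\Lambda)$ bits.
\end{proof}

\subsection{Risk of the Interactive Algorithm (Proof of Theorem~\ref{thm:upper}(c))}

\begin{proof}
Let $\bar P$ be the law of a contrast from a uniformly random source. Combined over sources, a stream is a Poisson process with intensity $k\kappa\,\bar P\otimes dt$. Each query examines its pair of streams on a box disjoint from the boxes on which that pair was examined before. Given the past, it therefore sees fresh Poisson processes. So we may treat every query as having its own pair of streams, and the $S$ copies are i.i.d.

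\paragraph{Step 1. One query.} Put $t_v=k\kappa\bar P(Z_\xi\in V_v)$, so that $t_0\le t_v\le Ct_0$. The variables $W_v$ and $\xi_v$, $v\le G$, are mutually independent. The time $W_v$ is exponential with rate $t_v$, and $\xi_v$ has law $\bar P(\cdot\mid Z_\xi\in V_v)$. The second stream contains a Poisson$(t_v)$ number of independent copies of $\xi_v$. Moreover $|\Delta_\xi|\le C$, and the mean of $\Delta_\xi$ given its location and nodes is
\begin{equation}\label{eq:resid}
m_0(Z_\xi)-\iota_\xi m_0=O(K_0^{-\gamma/2}).
\end{equation}
Define the signed kernel $\Pk(z,\cdot)=\E\widehat\Pk_z$. We have $t_v\E W_v=1$, and replacing $\xi_v$ by an independent copy does not change the law of $(\xi_1,\dots,\xi_G)$. Hence, by Lemma~\ref{lem:interp} on $F$,
\begin{equation}\label{eq:Hmean}
\E H_z=\E\sum_v\ell_v(z;\mathbf z)\{m_0(Z_{\xi_v})-\iota_{\xi_v}m_0\}=m_0(z)-\Pk m_0(z)+O(K^{-\gamma/2}).
\end{equation}
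Given the first stream, the $v$th inner sum in $H_z$ has mean $O(t_vK_0^{-\gamma/2})$ by \eqref{eq:resid}, and variance $O(t_v)$. Since $\E W_v^2=2/t_v^2$,
\begin{equation}\label{eq:Hvar}
\E H_z^2\le C\big(K_0^{-\gamma}+t_0^{-1}\big)\lesssim n^{-\gamma}+K/N .
\end{equation}

\paragraph{Step 2. Contraction.} Fix a coarse box with pockets $U_1,\dots,U_G$. For $z$ in this box, $\widehat\Pk_z$ is supported on these pockets and has norm at most $C$. Both interpolations reproduce polynomials, so $\Pk f=f$ on the box for all $f\in\mathcal V$.

Now let $z\in U_i$. Then $F\subset U_i$, and the vertex $z$ lies in some pocket $V_v$ of $F$. Apply the last bound of Lemma~\ref{lem:interp} first on $F$ and then on the coarse box. This gives
\begin{equation}\label{eq:near}
\|\widehat\Pk_z-\delta_{Z'}\|\le C\varepsilon,
\end{equation}
where $Z'$ is the node of $\xi_v$ that lies in $U_i$. Given that $\xi_v$ comes from source $j$, this node has law $p_j(\cdot\mid U_i)$. That law is at least $c_1^{-2}$ times the uniform law $\mathrm{Unif}_i$ on $U_i$. Therefore
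\[
\|\Pk(z,\cdot)-c_1^{-2}\mathrm{Unif}_i\|\le1-c_1^{-2}+C\varepsilon .
\]
Let $\eta$ be a signed measure on $\bigcup_iU_i$ that annihilates $\mathcal V$. By Lemma~\ref{lem:interp}, some polynomial in $\mathcal V$ is within $C\varepsilon$ of $\mathbf 1_{U_i}$ on all the pockets. So $|\eta(U_i)|\le C\varepsilon\|\eta\|$, and
\[
\|\eta\Pk\|\le c_1^{-2}\sum_i|\eta(U_i)|+(1-c_1^{-2}+C\varepsilon)\|\eta\|\le\big(1-\tfrac12c_1^{-2}\big)\|\eta\| .
\]
The measure $\eta\Pk$ again lives on the pockets and annihilates $\mathcal V$. The measure $\chi$ in Algorithm~\ref{alg:walk} annihilates $\mathcal V$, so we may start from $\eta=\chi\Pk$. This yields
\begin{equation}\label{eq:decay}
\|\chi\Pk^T\|\le C\big(1-\tfrac12c_1^{-2}\big)^{T-1}\le CN^{-2}.
\end{equation}

\paragraph{Step 3. Bias and variance.} For $t\ge1$, the point $z_t$ lies in a coarse pocket. By \eqref{eq:near}, $|w_t|\le C(1+C\varepsilon)^T\le C'$ for all $t\le T$. By induction, $\E[w_tf(z_t)\mid z^*,\chi]=\chi\Pk^tf$ for bounded $f$. Equation \eqref{eq:Hmean} now gives a telescoping sum:
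\[
\E[\Gamma\mid z^*,\chi]=\sum_{t<T}\chi\Pk^t(m_0-\Pk m_0)+O(TK^{-\gamma/2})=\chi m_0+O(N^{-2}+TK^{-\gamma/2}),
\]
where the last step uses \eqref{eq:decay}. Also $\E[\chi m_0\mid z^*]=m_0(z^*)-\bar m(z^*)$.

By \eqref{eq:bessel}, the correction $S^{-1}\sum_i\phi(a_i^*)\Gamma_i$ thus estimates $\int\phi\,(m_0-\bar m)\,d\nu$ with squared bias $\lesssim K^{-\gamma}+N^{-4}$. By \eqref{eq:Hvar}, its variance is at most
\[
CJ\,\E\Gamma^2/S\lesssim J(n^{-\gamma}+K/N)/(kB).
\]
Combining this with \eqref{eq:meta} and $K\ge kB$ gives the stated bound for the ideal version.

\paragraph{Step 4. Resources.} For large $C_*$, the assumptions imply $K_0\ge\Lambda^2$, $S\le kK_0$, $S\le K$, $B\ge\Lambda^5$ and $t_0\ge\Lambda^2$. Each of the following statements holds with high probability, by Chernoff and union bounds.

\emph{Records.} A source prepares a Poisson$(K_0/2)$ number of contrasts, hence at most $K_0\le n/2$. In a given source and coarse box, the contrasts and step 2(a) together call for $O(1)$ new fits on average, hence at most $2\Lambda^2$. The proof of part (a) shows that $3\Lambda^2$ are available.

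\emph{Streams.} A query point is $z^*$ or one of at most $G^2$ nodes. Given its coarse box and its source, a node has density at most $CK_0\Lambda^D$. A coarse box contains $z^*$ with probability at most $C/K_0$. So $z_t$ has density at most $C\Lambda^D$. As $S\le K$, each box of the level-$K$ partition contains at most $\Lambda^{D+2}$ of the $S$ independent copies of $z_t$, for every $t$. A query box then meets at most $CT\Lambda^{D+2}<M$ others, so $M$ pairs of streams suffice.

\emph{Deadlines.} Each $W_v$ exceeds $\Lambda^2/t_0\le1$ with probability at most $e^{-\Lambda^2}$.

\emph{Bits.} Given the past, the number of reports that a source makes in one query is Poisson with mean at most $C\Lambda^2/k$. Including step 2(a), a source therefore makes at most $CB/\Lambda^3$ reports per round. Each report takes $C\Lambda$ bits, and there are $T+2$ rounds. With the two $J$-vectors, the total is $O(B/\Lambda+J\Lambda)\le B$.
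\end{proof}

\subsection{Three Lemmas for the Lower Bound}

Information is measured in nats. The first lemma gives a sign that is biased overall, but exactly fair given any Poisson count between $1$ and $L$.

\begin{lemma}[Hidden Signs]\label{lem:prior}
Let $L\ge1$ be an integer and $0\le u\le1/(2c_1)$. There is a finitely supported law for $(g,p)\in\{\pm1\}\times[1,c_1]$, with all atoms of mass at least $e^{-CL}$, such that
\[
\tau:=\E g\ge e^{-CL},\qquad \E[g\,p^te^{-up}]=0\quad\text{for }t=1,\dots,L .
\]
\end{lemma}

\begin{proof}
Put $h=(c_1-1)/L$, $x_i=1+ih$ and $f(x)=e^{ux}/x$. For $i=0,\dots,L$, give $((-1)^i,x_i)$ mass proportional to $\binom Lif(x_i)$. These weights are at least $1/c_1$ and sum to at most $2^{L+1}$. The $L$th finite difference of $x^{t-1}$ vanishes for $1\le t\le L$, which gives the identities.

Since $f(x)=1/x+\int_0^ue^{yx}dy$, on $[1,c_1]$ we have
\[
(-1)^Lf^{(L)}(x)\ge L!\,c_1^{-L-1}-u^{L+1}e^{1/2}\ge\tfrac12L!\,c_1^{-L-1}.
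\]
The mean value theorem for finite differences gives $\sum_i(-1)^i\binom Lif(x_i)\ge\frac12h^LL!\,c_1^{-L-1}$. Finally, $h^LL!\ge\{(c_1-1)/e\}^L$.
\end{proof}

\begin{lemma}[Communication about Weakly Dependent Inputs]\label{lem:two}
Let $(\sigma_c,Y_c)$ be finitely many independent pairs on finite sets. Suppose their mass functions $P_c$ are positive and, for some $a\le1/2$,
\[
P_c(x,y)P_c(x',y')\le e^aP_c(x,y')P_c(x',y)\quad\text{for all }x,x',y,y'.
\]
Two parties hold $\sigma$ and $Y$ and run a protocol with private randomness. Write the law of its transcript as $P(\pi\mid\sigma,y)=b'(\pi,\sigma)\,b(\pi,y)$, where $b$ collects the probabilities of the second party's bits. Put $f(\pi,\sigma)=\E[b(\pi,Y)\mid\sigma]$ and $\bar f(\pi)=\E\,b(\pi,Y)$. Then
\[
\E\log\frac{f(\Pi,\sigma)}{\bar f(\Pi)}\le4a^2\,I(\sigma,Y;\Pi).
\]
\end{lemma}

\begin{proof}
Let $\Delta=I(\sigma;Y)-I(\sigma;Y\mid\Pi)=I(\sigma;\Pi)-I(\sigma;\Pi\mid Y)$. Expanding the second expression gives
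\[
\Delta-\E\log\frac{f(\Pi,\sigma)}{\bar f(\Pi)}=\E\log\frac{P(Y\mid\Pi)}{P(Y)\,b(\Pi,Y)/\bar f(\Pi)}\ge0,
\]
because the denominator is a probability mass function in $Y$. It remains to bound $\Delta$. Put $O_c=(\sigma_{<c},Y_{>c})$. By independence and the chain rule,
\begin{equation}\label{eq:tensor}
\Delta\le\sum_c\big\{I(\sigma_c;Y_c\mid O_c)-I(\sigma_c;Y_c\mid O_c,\Pi)\big\}.
\end{equation}

Fix $c$ and condition on $O_c$. The first party can generate $\sigma_{>c}$ privately and the second can generate $Y_{<c}$ privately, so $\Pi$ is a protocol on the inputs $(\sigma_c,Y_c)$. Condition also on an initial part of the transcript. The law of $(\sigma_c,Y_c)$ is then $P_c$ times a function of $\sigma_c$ times a function of $Y_c$. By the hypothesis on $P_c$, its conditional kernel $\mathsf K(x\mid y)$ satisfies $\mathsf K(x\mid y)\le e^a\mathsf K(x\mid y')$.

For any laws $Q,Q'$ of $Y_c$, it follows that $|Q\mathsf K-Q'\mathsf K|\le(e^a-1)\,\mathrm{TV}(Q,Q')\,Q'\mathsf K$ pointwise. As in \citet{duchi}, the $\chi^2$ bound and Pinsker's inequality give
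\[
\KL(Q\mathsf K\,\|\,Q'\mathsf K)\le\tfrac12(e^a-1)^2\,\KL(Q\|Q')\le a^2\,\KL(Q\|Q').
\]

Suppose the second party posts the next bit $\Pi_t$. Then $\Pi_t$ and $\sigma_c$ are independent given $Y_c$. Conditioning on $\Pi_t$ therefore lowers $I(\sigma_c;Y_c)$ by exactly $I(\sigma_c;\Pi_t)$, and
\[
I(\sigma_c;\Pi_t)\le a^2I(Y_c;\Pi_t)=a^2\{I(\sigma_c;\Pi_t)+I(Y_c;\Pi_t\mid\sigma_c)\}.
\]
So the decrease is at most $2a^2I(Y_c;\Pi_t\mid\sigma_c)$. The symmetric bound holds for bits of the first party. Summing over bits, the $c$th term of \eqref{eq:tensor} is at most
\[
2a^2\{I(Y_c;\Pi\mid O_c,\sigma_c)+I(\sigma_c;\Pi\mid O_c,Y_c)\}\le2a^2\{I(Y_c;\Pi\mid\sigma,Y_{>c})+I(\sigma_c;\Pi\mid Y,\sigma_{<c})\}.
\]
The inequality holds because the added conditioning variables are conditionally independent of $Y_c$ and of $\sigma_c$, respectively. Summing over $c$ gives
\[
\Delta\le2a^2\{I(Y;\Pi\mid\sigma)+I(\sigma;\Pi\mid Y)\}\le4a^2I(\sigma,Y;\Pi).\qedhere
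\]
\end{proof}

The last lemma limits what a transcript can say about a random subset of the coordinates. It allows the transcript to depend on that subset, since a source can ask about its own boxes.

\begin{lemma}[Information about a Random Subset]\label{lem:erase}
Let $\lambda=(\lambda_c)$ be i.i.d.\ on a finite set, with atoms of mass at least $e^{-H}$, where $H\ge1$. Independently for each $c$, let $\lambda'_c=\lambda_c$ with probability $u\in(0,1/4]$, and let $\lambda_c'$ be blank otherwise. For any finite-valued $\Pi$ on the same probability space,
\[
I(\lambda';\Pi)\le(1+H)\,I(\lambda';\Pi\mid\lambda)+4u\,I(\lambda;\Pi).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(\lambda,\lambda')$. We show that every $Q\ll P$ satisfies
\begin{equation}\label{eq:BL}
\KL(Q_{\lambda'}\|P_{\lambda'})+(1+H-4u)\,\KL(Q_\lambda\|P_\lambda)\le(1+H)\,\KL(Q\|P).
\end{equation}
Applying this to the conditional law given $\Pi$ and averaging proves the lemma.

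It suffices to treat one coordinate. Indeed, apply the one-coordinate inequality to the law of $(\lambda_c,\lambda'_c)$ given all earlier pairs, take expectations under $Q$, and sum over $c$. The right sides add up exactly by the chain rule. By the chain rule and convexity, the left sides add up to at least the left side of \eqref{eq:BL}.

For one coordinate, let $\pi_i$ and $q_i$ be the masses of $\lambda=i$ under $P$ and $Q$, and let $t_i=Q(\lambda'=i\mid\lambda=i)$. Put $\Phi(x,y)=x\log(x/y)-x+y\ge0$ and $x_i=\log(q_i/\pi_i)\le H$. Cases with $q_i=0$ follow by continuity. We have
\[
\KL(Q_{\lambda'}\|P_{\lambda'})=\sum_i\Phi(q_it_i,\pi_iu)+\Phi\Big(\sum_iq_i(1-t_i),\,1-u\Big),
\]
and by convexity the last term is at most $\sum_iq_i\Phi(1-t_i,1-u)$. Direct expansion gives
\[
\Phi(q_it_i,\pi_iu)=q_i\Phi(t_i,u)+u\,\Phi(q_i,\pi_i)+q_i(t_i-u)x_i .
\]
For $y\le1$, convex duality gives
\[
(t-u)y\le\Phi(t,u)+u(e^y-1-y)\le\Phi(t,u)+uy^2 .
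\]
Also $\Phi(q_i,\pi_i)=q_i(x_i-1+e^{-x_i})\ge q_ix_i^2/(2+H)$. This follows from $x-1+e^{-x}\ge x^2/2$ for $x\le0$ and $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Taking $y=x_i/H$, we obtain
\[
q_i(t_i-u)x_i\le Hq_i\Phi(t_i,u)+3u\,\Phi(q_i,\pi_i).
\]
Finally, $\sum_i\Phi(q_i,\pi_i)=\KL(Q_\lambda\|P_\lambda)$ and
\[
\sum_iq_i\{\Phi(t_i,u)+\Phi(1-t_i,1-u)\}=\KL(Q\|P)-\KL(Q_\lambda\|P_\lambda).
\]
Collecting terms gives \eqref{eq:BL}.
\end{proof}

\subsection{Minimax Lower Bounds (Proof of Theorem~\ref{thm:lower})}

\begin{proof}
We first prove the lower bound $e^{-C\sqrt\Lambda}R'$, where
\[
R'=\min\{n^{-\gamma},(kB)^{-\rho}\}\quad\text{or}\quad R'=\min\{n^{-\gamma},(kB)^{-\rho},(kBN)^{-\zeta}\}
\]
for one-shot or general protocols, respectively. Put $L=\lceil\sqrt\Lambda\rceil$ and $\epsilon=R'e^{-C_1L}$, where $C_1$ is a large constant.

\paragraph{Part 1: The prior.} Use the partition of level $\epsilon^{-1/\gamma}$. In this proof, $K$ denotes its number of boxes and $J$ its number of dose cells. Thus
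\[
K\asymp\epsilon^{-1/\gamma},\qquad J\asymp\epsilon^{1-1/\rho},\qquad K/J\ge\epsilon^{-r/(2\beta)}.
\]
Let $l(c)$ be the dose cell of box $c$. Put $\bar n=16n\Lambda$ and $u=\bar n/K$. Since $R'\le n^{-\gamma}$, we have $c_1u\le e^{-3L}$ when $C_1$ is large.

Draw $\lambda_c=(g_c,p_c)$ independently for each box from the law in Lemma~\ref{lem:prior}. Independently, draw fair signs $\omega_1,\dots,\omega_J$, and put $\sigma_c=\omega_{l(c)}g_c$. Fix a smooth $\psi:[0,1]^D\to[0,1]$ supported in the open cube, with $\bar\psi=\int\psi>0$. Let $\psi_c$ be its copy on box $c$. Take $Q_X$ uniform, $Y\in\{\pm1\}$, and
\[
m_0=\delta\sum_c\sigma_c\psi_c,\qquad \delta=c_2\sqrt\epsilon .
\]
Give every source the design proportional to $\sum_cp_c\mathbf 1_c$. For a small constant $c_2$, Condition~\ref{cond} holds.

The average of $\theta_0$ over dose cell $l$ is $\delta\bar\psi\,\omega_l\bar g_l$, where $\bar g_l$ is the average of the $K/J$ signs $g_c$ in that cell. For large $C_1$, Chebyshev's inequality gives
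\[
P(\bar g_l<\tau/2)\le4J/(K\tau^2)\le1/16 .
\]
Let $\widehat\omega_l\in\{\pm1\}$ be the sign of the average of $\widehat\theta$ over cell $l$. By Jensen's inequality, the Bayes risk is at least
\begin{equation}\label{eq:assouad}
\Big(\frac{\delta\bar\psi\tau}2\Big)^2\Big\{\frac1J\sum_lP(\widehat\omega_l\ne\omega_l)-\frac1{16}\Big\}.
\end{equation}

\paragraph{Part 2: A Poisson experiment.} Give each source a Poisson process of locations with intensity $\bar np_c$ on box $c$, and outcomes generated from $m_0$. Delete all its records in any box where it has more than $L$. Call the remaining locations and outcomes $(\mathbf Z_j,\mathbf Y_j)$. The source runs the given protocol on $n$ of these records, chosen in uniformly random order, and pads with a fixed record if it has too few.

The probability that some source deletes or pads is at most
\[
kK(c_1u)^{L+1}+ke^{-\bar n/8}\le16c_1N\Lambda e^{-3L^2}+1/N\le1/16 .
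\]
Outside this event, the inputs can be coupled to equal genuine samples of size $n$. So the error probabilities in \eqref{eq:assouad} change by at most $1/16$ when computed in the Poisson experiment. We include the random orderings in the seed and condition on the seed. The protocol is then deterministic.

Let $\sigma^j$ be the restriction of $\sigma$ to the boxes occupied by source $j$. Given $(\mathbf Z_j,\omega)$, the $\lambda_c$ are independent. A box with $t\in\{1,\dots,L\}$ records has likelihood proportional to $p_c^te^{-up_c}$. Lemma~\ref{lem:prior} therefore shows that
\begin{equation}\label{eq:fair}
\text{given $(\mathbf Z_j,\omega)$, the entries of $\sigma^j$ are independent fair signs.}
\end{equation}

\paragraph{Part 3: Splitting the information over sources.} Let $\mathbf Z$ denote all the locations, and put $I_*=I(\omega;\Pi,\lambda,\mathbf Z)$. Since $\omega$ is independent of $(\lambda,\mathbf Z)$, we have $I_*=I(\omega;\Pi\mid\lambda,\mathbf Z)$.

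Let $b_j(\pi,\mathbf Z_j,\mathbf Y_j)$ indicate that the bits of source $j$ in a transcript $\pi$ agree with its data. Then $\mathbf 1(\Pi=\pi)=\prod_jb_j$. For fixed $\pi$, let $f_j=\E[b_j\mid\mathbf Z_j,\sigma^j]$, and let $\bar f_j$ be the average of $f_j$ over fair signs $\sigma^j$. Given $(\omega,\lambda,\mathbf Z)$, the transcript has law $\prod_jf_j$. The product $\prod_j\bar f_j$ is also a law on transcripts: it arises when each source uses its own independent signs. It does not involve $\omega$, so
\[
I_*\le\sum_j\E\log(f_j/\bar f_j),
\]
with the functions evaluated at $\Pi$.

Fix $j$ and condition on $(\mathbf Z_j,\omega)$. Given $\sigma^j$, the data of the other sources are independent of $\mathbf Y_j$. Those sources therefore act as one party with input $\sigma^j$ and private randomness. The pairs formed by the sign and the outcomes in each occupied box are independent. A box has at most $L$ outcomes, so the cross ratios in Lemma~\ref{lem:two} are at most $\{(1+\delta)/(1-\delta)\}^{2L}\le e^{5L\delta}$. Here $5L\delta\le1/2$ for large $C_1$. By \eqref{eq:fair}, $\bar f_j$ is the function $\bar f$ of that lemma. Hence
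\begin{equation}\label{eq:persource}
\E\log(f_j/\bar f_j)\le100L^2\delta^2\,I(\sigma^j,\mathbf Y_j;\Pi\mid\mathbf Z_j,\omega).
\end{equation}
For a one-shot protocol, $f_j/\bar f_j$ depends on $\Pi$ only through the message of source $j$. We may then apply the lemma to that message alone, whose entropy is at most $B$. Thus
\begin{equation}\label{eq:Ione}
I_*\le100L^2\delta^2\,kB\qquad\text{for one-shot protocols.}
\end{equation}

\paragraph{Part 4: Interactive protocols.} Let $\mathcal D_{-j}$ be the data of the sources other than $j$. Given $\mathcal D_{-j}$, the transcript takes at most $2^B$ values. So whenever $U$ is independent of $\mathcal D_{-j}$ given $V$,
\begin{equation}\label{eq:bits}
I(U;\Pi\mid V)\le I(U;\Pi\mid V,\mathcal D_{-j})\le B .
\end{equation}

Generate the locations of source $j$ by thinning a Poisson process of constant intensity $c_1\bar n$ that is independent of everything else. Let $\lambda'_c=\lambda_c$ if this process has a point in box $c$, and let $\lambda'_c$ be blank otherwise. Coordinates are thus revealed independently, with probability at most $c_1u\le1/4$. Given $(\lambda',\omega)$, the data of source $j$ are independent of $\mathcal D_{-j}$. Also $\sigma^j$ is a function of $(\lambda',\mathbf Z_j,\omega)$. By the chain rule and \eqref{eq:bits},
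\[
I(\sigma^j,\mathbf Y_j;\Pi\mid\mathbf Z_j,\omega)\le I(\lambda',\mathbf Z_j,\mathbf Y_j;\Pi\mid\omega)\le I(\lambda';\Pi\mid\omega)+B .
\]
Apply Lemma~\ref{lem:erase} given $\omega$, with $H=CL$. We have $I(\lambda';\Pi\mid\lambda,\omega)\le B$ by \eqref{eq:bits}, and $I(\lambda;\Pi\mid\omega)\le kB$ because the transcript has at most $kB$ bits. Hence
\[
I(\lambda';\Pi\mid\omega)\le CLB+4c_1u\,kB .
\]
Substitute into \eqref{eq:persource}, sum over $j$, and use $uk=16\Lambda N/K\le16L^2N/K$. This gives
\begin{equation}\label{eq:Iint}
I_*\le CL^4\delta^2\,kB\,(1+N/K)\qquad\text{for all protocols.}
\end{equation}

\paragraph{Part 5: Conclusion for $R'$.} We have $\delta^2/J\le C\epsilon^{1/\rho}$ and $\delta^2/(JK)\le C\epsilon^{1/\zeta}$. By the definition of $R'$, either \eqref{eq:Ione} or \eqref{eq:Iint} gives
\[
I_*/J\le CL^4e^{-C_1L}\le1/100 .
\]
The $\omega_l$ are independent, so $\sum_lI(\omega_l;\Pi,\lambda,\mathbf Z)\le I_*$. By the inequalities of Pinsker and Jensen, any signs $\widehat\omega_l$ computed from $(\Pi,\lambda,\mathbf Z)$ satisfy
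\[
\frac1J\sum_lP(\widehat\omega_l\ne\omega_l)\ge\frac12-\sqrt{\frac{I_*}{2J}}\ge0.4
\]
in the Poisson experiment. This holds for every value of the seed. By \eqref{eq:assouad} and Part 2, the Bayes risk is at least $c\delta^2\tau^2\ge e^{-CL}R'$. The estimator was allowed to use $\lambda$ and $\mathbf Z$, which proves the last claim of the theorem.

\paragraph{Part 6: The pooled terms.} Under the prior, the pooled records form one i.i.d.\ sample of size $N$. Repeat Parts 1 and 2 for a single source of size $N$, with $R'=N^{-\gamma}$. By \eqref{eq:fair}, its data are independent of $\omega$. So \eqref{eq:assouad} gives the bound $e^{-CL}N^{-\gamma}$ for every estimator.

Next use Part 1 with $R'=N^{-\rho}$ and $u=0$, and keep the original samples. Comparing each outcome with a fair sign gives $I(\omega;\text{data})\le N\delta^2\le J/100$. The argument of Part 5 gives the bound $e^{-CL}N^{-\rho}$.

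Finally, $(kBN)^{-\zeta}$ is a weighted geometric mean of $(kB)^{-\rho}$ and $N^{-\gamma}$, with weights $\zeta/\rho$ and $\zeta/\gamma$. If it exceeds $(kB)^{-\rho}$, it is therefore at most $N^{-\gamma}$. So in both cases the rate in \eqref{eq:rates} is at most $2R_\pool+R'$, with $R'$ as at the start of the proof. This proves the theorem.
\end{proof}

\subsection{Minimax Rates (Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $J\asymp\lceil R^{-d/(2s)}\rceil\asymp R^{1-1/\rho}$. Then $J^{-2s/d}\le CR$, and $J/N\le CR$ because $R\ge N^{-\rho}$. If $n^{-\gamma}\le R$, Algorithm~\ref{alg:meta} suffices. Assume from now on that $n^{-\gamma}>R$.

In the one-shot case, we then have $R\ge(kB)^{-\rho}$. Hence $J/(kB)\le CR$, and Algorithm~\ref{alg:records} suffices.

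In the interactive case, we have $R\ge(kBN)^{-\zeta}$ and $n\le R^{-1/\gamma}$. Put $N'=N\Lambda^{-C_*}$. If $n>N'$, Algorithm~\ref{alg:meta} has risk $\lesssim R$. If $kB>N'$, Algorithm~\ref{alg:records} does. Otherwise use Algorithm~\ref{alg:walk} with
\[
K=\max\big\{kB,\ \min(R^{-1/\gamma},N')\big\}\in[n\vee kB,\,N'].
\]
Since $R\ge N^{-\gamma}$, we have $K^{-\gamma}\lesssim R$. Next,
\[
\frac{JK}{kBN}\le\frac JN+\frac{CR^{1-1/\zeta}}{kBN}\le CR .
\]
Lastly, $J\le B$ gives $Jn^{-\gamma}/(kB)\le n^{-\gamma}/k\le N^{-\gamma}+N^{-1}\le R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $n^{-\gamma}\ge N^{-\rho+h\gamma}$. By Theorem~\ref{thm:lower}, risk $N^{-\rho+o(1)}$ forces $(kBN)^\zeta\ge N^{\rho-o(1)}$, and for one-shot protocols it forces $(kB)^\rho\ge N^{\rho-o(1)}$. Since $\rho/\zeta=1+\rho/\gamma$, these are the two stated requirements. Conversely, the stated budget gives $R_\itr\le3N^{-\rho}$ and satisfies the assumption of Theorem~\ref{thm:main}.
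\end{proof}

\end{document}
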